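Claude

*Autonomous unpublished manuscript*

Statistics

# On what a curve adds to its derivative in spatial functional linear regression

*Sur ce qu'une courbe ajoute à sa dérivée en régression linéaire fonctionnelle spatiale*

## Abstract

In the spatial functional linear model with derivatives, estimation relies on a Schur complement that measures what the curve contains beyond its derivative. We ask when this operator vanishes. For curves that are second-order stationary in their argument and have no spectral atom at zero, it vanishes whenever the covariance eigenvalues satisfy $\sum_j j^{-2}\log(1/\lambda_j)=\infty$, and no weaker decay condition suffices. When the long-run variance is finite, we bound the rate at which the regularized complement tends to zero. The order is optimal for at most geometric decay, and the constant is optimal for subgeometric decay. For bounded, polynomially mixing spatial samples of such curves with geometric decay, ridge regression on the derivative alone, with a suitable polynomial penalty, has worst-case prediction error of order $1/\log\log n$.

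## Résumé

Dans le modèle linéaire fonctionnel spatial avec dérivées, un complément de Schur mesure ce que la courbe apporte en plus de sa dérivée. Pour des courbes stationnaires sans atome spectral en zéro, nous déterminons la décroissance des valeurs propres qui force cet opérateur à être nul. Si la variance de long terme est finie, nous obtenons pour sa version régularisée une vitesse, optimale lorsque la décroissance est au plus géométrique.

## Version française abrégée

Soient $X$ une courbe aléatoire de $H^1[0,1]$, stationnaire au second ordre et de mesure spectrale $\mu$, et $s(\phi)$ l'erreur de prédiction linéaire de $\int_0^1X$ par $X'$ avec pénalité $\phi$. Supposons $\lambda_j=O(\ell_j)$, où $(\ell_j)$ décroît dans $]0,1]$, et posons $H(\phi)=-\sum_jj^{-2}\log\max(\ell_j,\phi)$.

**Théorème 3.2.** *Si $H(0)=\infty$, alors $S_\beta=\mu(\{0\})\,\mathbf 1\otimes_E\mathbf 1$. Si de plus la variance de long terme $\sigma^2$ est finie, alors $\limsup_{\phi\to0}H(\phi)s(\phi)\le\pi^2\sigma^2/2$.*

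Le Théorème 3.3 traite de l'optimalité, et les Corollaires 3.1 et 3.2 des échantillons spatiaux.

## 1. Introduction

Mas and Pumo [13] introduced a regression model in which a curve and its derivative both act as covariates. Bouka, Dabo-Niang and Nkiet [3] studied its spatial version

$$Y_{\mathbf i}=\langle\beta,X_{\mathbf i}\rangle_E+\langle\gamma,X'_{\mathbf i}\rangle_F+\epsilon_{\mathbf i},\qquad \mathbf i\in\mathbb Z^d. \tag{1}$$

Here $F=L^2[0,1]$, and $E=H^1[0,1]$ carries the product $\langle u,v\rangle_F+\langle u',v'\rangle_F$. The variables $X_{\mathbf i}$ and $\epsilon_{\mathbf i}$ are centered and independent. Each $(X_{\mathbf i},Y_{\mathbf i})$ has the law of a pair $(X,Y)$ with $\mathbb E\|X\|_E^2<\infty$, and the sample is indexed by $\mathcal I_n=\{1,\dots,n\}^d$.

The estimator of $\beta$ in [3] inverts a regularized empirical version of $S_\beta$, the covariance of $X$ that remains after linear regression on $X'$. Its analysis assumes that the covariance eigenvalues of $X$ decay geometrically. We ask how these two ingredients interact: *can $S_\beta$ be nonzero when the eigenvalues decay so fast?* For stationary curves the answer is no, unless the curve has a constant spectral component. We find the exact threshold of decay at which this happens, and the rate at which the regularized operator collapses.

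Derivatives as covariates are discussed in [10] and [15]. The equality $S_\beta=0$ means that nonzero constants lie outside the reproducing kernel space of $X$, and the closest earlier results are stated in those terms. Dette and Zhigljavsky [6] prove it for moment-determinate spectral measures without an atom at zero. Karvonen [11] gives conditions in both directions through pointwise bounds on a spectral density. Behind these results are Krein's criterion [7], the gap theorems of Levinson and Beurling [12], and the type problem (see [2]), solved by Poltoratski [14].

All these criteria concern the spectral measure. Ours concerns the eigenvalues on one interval, and requires neither a spectral density nor further smoothness. The characterization in [14] may offer another route to our qualitative statements, but it does not provide rates. To our knowledge, the eigenvalue criterion, the rate and its constant are new.

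Section 2 defines the operators and the predictor. The results are stated in Section 3 and proved in Section 4. No convergence result of [3] or [13] is used.

## 2. Estimation and prediction

Let $D:E\to F$ be differentiation and $\mathbf 1$ the constant function. Write $\bar u=\int_0^1u=\langle u,\mathbf 1\rangle_E$ and $(u\otimes_Ev)h=\langle u,h\rangle_Ev$, and let $\|\cdot\|_\infty$ be the operator norm. The four operators of [3] are

$$\Gamma=\mathbb E(X\otimes_EX),\qquad\Gamma'=\Gamma D^*,\qquad\Gamma'^*=D\Gamma,\qquad\Gamma''=D\Gamma D^*.$$

We denote the eigenvalues of $\Gamma$ by $\lambda_1\ge\lambda_2\ge\cdots$. For $\phi>0$, put

$$S_\beta(\phi)=\Gamma-\Gamma'(\Gamma''+\phi I)^{-1}\Gamma'^*,\qquad s(\phi)=\min_{g\in F}\Big\{\mathbb E\big(\bar X-\langle g,X'\rangle_F\big)^2+\phi\|g\|_F^2\Big\}.$$

The formal expression $S_\beta=\Gamma-\Gamma'\Gamma''^{-1}\Gamma'^*$ stands for the limit of $S_\beta(\phi)$ as $\phi\downarrow0$, a shorted operator in the sense of [1]. By Lemma 4.1 below, the limit exists in norm and

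$$S_\beta=s(0)\,\mathbf 1\otimes_E\mathbf 1,\qquad s(0)=\lim_{\phi\downarrow0}s(\phi). \tag{2}$$

Thus $S_\beta=0$ exactly when the constant of integration is a mean-square limit of linear functionals of $X'$.

Let $\Gamma_n$ and $\Delta_n'$ be the averages of $X_{\mathbf i}\otimes_EX_{\mathbf i}$ and $Y_{\mathbf i}X'_{\mathbf i}$ over $\mathcal I_n$. Replacing $(\Gamma,\phi)$ by $(\Gamma_n,\phi_n)$ in $S_\beta(\phi)$ gives the operator $S_{n,\beta}$ of [3]. We also consider ridge regression on the derivative alone, and its prediction error at a site $\mathbf j$:

$$\tilde\gamma_n=(D\Gamma_nD^*+\phi_nI)^{-1}\Delta'_n,\qquad R_n(\mathbf j)=\mathbb E\big(\langle\tilde\gamma_n,X'_{\mathbf j}\rangle_F-Y^*_{\mathbf j}\big)^2,$$

where $Y^*_{\mathbf j}=Y_{\mathbf j}-\epsilon_{\mathbf j}$.

## 3. Assumptions and results

An *envelope* is a non-increasing sequence $\ell=(\ell_j)_{j\ge1}$ in $(0,1]$. We associate with it the function

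$$H(\phi)=\sum_{j\ge1}\frac1{j^2}\log\frac1{\max(\ell_j,\phi)},\qquad0\le\phi<1 .$$

For $\ell_j=r^j$ with $0<r<1$, splitting the sum where $r^j$ crosses $\phi$ gives

$$H(\phi)=\log(1/r)\,\log\log(1/\phi)+O(1)\qquad(\phi\to0). \tag{3}$$

**Assumption 3.1.** There is a finite symmetric measure $\mu$ on $\mathbb R$ such that $\mathbb E[X(t)X(u)]=\int e^{i(t-u)\omega}\mu(d\omega)$ for $t,u\in[0,1]$.

**Assumption 3.2.** $\lambda_j=O(\ell_j)$ for an envelope with $H(0)=\infty$.

**Assumption 3.3.** $\|X\|_E\le M$ a.s., and $\alpha_{1,\infty}(t)=O(t^{-\theta})$ for some $\theta>d$. Here $\alpha_{1,\infty}(t)$ is the supremum over $\mathbf i$ of the strong mixing coefficient between $(X_{\mathbf i},Y_{\mathbf i})$ and the variables at sup-distance at least $t$ from $\mathbf i$.

Assumptions 3.2 and 3.3 are weaker than their counterparts in [3], where $\ell_j=r^j$ and $\theta\ge d+1$. Assumption 3.1 is stationarity in the argument of the curve. It is not made in [3], but is part of Assumption 8 of [4]. Without it the eigenvalues cannot force $S_\beta=0$: if $\mathbf 1$ is the first eigenfunction, then $s(0)=\lambda_1$.

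Under Assumption 3.1, define the variance of a time average and the long-run variance by

$$v(T)=\int\Big(\frac{\sin(\omega T/2)}{\omega T/2}\Big)^2\mu(d\omega),\qquad\sigma^2=\limsup_{T\to\infty}Tv(T).$$

Then $v(T)\to\mu(\{0\})$ as $T\to\infty$. If $\mu$ has a density $p$ that is continuous at zero, then $\sigma^2=2\pi p(0)$.

The first result describes the underlying phenomenon. It needs no differentiability.

**Theorem 3.1.** *Let $(Z(t))_{t\in\mathbb R}$ be a real, centered, mean-square continuous, second-order stationary process. Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of its covariance operator on $L^2[0,1]$. If*

$$\sum_{j\ge1}\frac{\log\kappa_j}{j^2}=-\infty,$$

*then every $Z(t)$, $t\in\mathbb R$, lies in the closed linear span of the values of $Z$ on any interval of positive length.*

Our main result answers the question of Section 1 and adds a rate.

**Theorem 3.2.** *Under Assumptions 3.1 and 3.2:*

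(i) $S_\beta=\mu(\{0\})\,\mathbf 1\otimes_E\mathbf 1$;

(ii) *if $\sigma^2<\infty$, then*

$$\limsup_{\phi\to0}H(\phi)\,s(\phi)\le\frac{\pi^2\sigma^2}2 .$$

These statements do not come from analyticity. Consider

$$X(t)=\sum_{k\ge1}2^{-k}(1+\omega_k^2)^{-1/2}\cos(\omega_kt+U_k),$$

with independent uniform phases $U_k$ and arbitrary frequencies $\omega_k>0$. Then $\lambda_{2k+1}\le4^{-k}$, so $S_\beta=0$. If the $\omega_k$ are dense in $(0,\infty)$ and $\omega_k\ge2^k$ infinitely often, then $\mu$ has full support, no density and no fourth moment.

The next theorem shows how far Theorem 3.2 is sharp.

**Theorem 3.3.** *Let $\ell$ be an envelope with $c:=\limsup_jj^{-1}\log(1/\ell_j)<\infty$. There exist $K>1$, $C>0$ and a centered, bounded random element $X$ of $E$ such that:*

(i) *Assumption 3.1 holds with a bounded spectral density that is constant and positive near zero;*

(ii) *$\lambda_j\le\ell_j$ for all $j$, and $\Gamma$ and $\Gamma''$ are injective;*

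(iii) *for $0<\phi<1$,*

$$s(\phi)\ge(1-\sqrt\phi)^2\,\frac{\pi^2\sigma^2}{2KH(\phi)+C}.$$

*Any prescribed $K>1$ can be used if $c<c_K$, where $c_K>0$ depends only on $K$.*

If $H(0)<\infty$, then $c=0$ by monotonicity, and this curve has $S_\beta\ne0$ although $\mu(\{0\})=0$. So $H(0)=\infty$ is the exact threshold. When $H(0)=\infty$, the order $1/H(\phi)$ is optimal if $c<\infty$, and the constant $\pi^2/2$ is optimal if $c=0$. For $\ell_j=r^j$ the constant becomes optimal as $r\to1$. We do not determine the best constant for a fixed $r$, nor the optimal order for faster than geometric decay.

We now return to the spatial sample.

**Corollary 3.1.** *Let Assumption 3.3 hold and $\phi_n=n^{-a}$, with $0<a<d/2$. Then*

$$\mathbb E\|S_{n,\beta}-s(\phi_n)\,\mathbf 1\otimes_E\mathbf 1\|_\infty^2=O(n^{-a}+n^{2a-d}).$$

*If also Assumption 3.1 holds, $\sigma^2<\infty$ and $\lambda_j=O(r^j)$ with $0<r<1$, then*

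$$\limsup_{n\to\infty}\,(\log\log n)\,\mathbb E\|S_{n,\beta}\|_\infty\le\frac{\pi^2\sigma^2}{2\log(1/r)}.$$

*The lower limit is positive when $X$ is the curve of Theorem 3.3 with $\ell_j=r^j$.*

The last result gives the cost of omitting the curve from (1). It covers every site, including the non-visited sites of [3].

**Corollary 3.2.** *Let Assumption 3.3 hold, let the errors be bounded, and let $\phi_n=n^{-a}$, with $0<a<d/3$. Then $R_n(\mathbf j)\to\bar\beta^{\,2}s(0)$ uniformly in $\mathbf j\in\mathbb Z^d$. If also Assumption 3.1 holds, $\sigma^2<\infty$ and $\lambda_j=O(r^j)$ with $0<r<1$, then*

$$\limsup_{n\to\infty}\,(\log\log n)\sup_{\mathbf j}R_n(\mathbf j)\le\frac{\pi^2\sigma^2\bar\beta^{\,2}}{2\log(1/r)}.$$

*For the curve of Theorem 3.3 with $\ell_j=r^j$, and any $\beta$ with $\bar\beta\ne0$, we have $\liminf_n(\log\log n)\inf_{\mathbf j}R_n(\mathbf j)>0$.*

In this setting the curve term is redundant in the limit, yet omitting it can slow ridge prediction to a doubly logarithmic rate, however smooth $\beta$ is.

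## 4. Proofs

The letter $C$ denotes constants that may change from line to line. They never depend on $\phi$, $n$, the site, or the vector $\xi$ below.

**Lemma 4.1.** *Let $A$ be a bounded nonnegative operator on $E$, and let $S=A-AD^*(DAD^*+\phi I)^{-1}DA$. For $b\in E$,*

$$\langle Sb,b\rangle_E=\min_{g\in F}\big\{\langle A(b-D^*g),b-D^*g\rangle_E+\phi\|g\|_F^2\big\}. \tag{4}$$

*The minimizer is $g=(DAD^*+\phi I)^{-1}DAb$, and it satisfies $\phi\|g\|_F^2\le\|A\|_\infty\|b\|_E^2$. Moreover,*

$$\|S-\langle S\mathbf 1,\mathbf 1\rangle_E\,\mathbf 1\otimes_E\mathbf 1\|_\infty\le2\sqrt{2\phi\|A\|_\infty}. \tag{5}$$

**Proof.** Completing the square gives (4) and the minimizer. Comparison with $g=0$ gives the bound on the minimizer, and $0\le S\le A$.

By Poincaré's inequality, $D:\mathbf 1^\perp\to F$ is a bijection whose inverse has norm at most $\sqrt2$. The same therefore holds for $D^*:F\to\mathbf 1^\perp$. For $b\perp\mathbf 1$, choosing $D^*g=b$ in (4) yields $\langle Sb,b\rangle_E\le2\phi\|b\|_E^2$. If $\Pi$ is the projection onto $\mathbf 1^\perp$, it follows that $\|S\Pi\|_\infty\le\sqrt{2\phi\|A\|_\infty}$. Finally, $S-(I-\Pi)S(I-\Pi)=S\Pi+\Pi S(I-\Pi)$. $\square$

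Taking $A=\Gamma$ gives $s(\phi)=\langle S_\beta(\phi)\mathbf 1,\mathbf 1\rangle_E$ and proves (2).

A *stationary curve* is a continuous map $x$ from $\mathbb R$ to a real Hilbert space $\mathcal H$ such that $\langle x(t),x(u)\rangle$ depends only on $t-u$. Its eigenvalues are those of this kernel on $L^2[0,1]$, in decreasing order. For $\xi\in\mathcal H$ we write $f_\xi(t)=\langle x(t),\xi\rangle$. Under Assumption 3.1 we use $x(t)=e^{it\,\cdot}$ in the real space of functions $\xi\in L^2(\mu)$ with $\xi(-\omega)=\overline{\xi(\omega)}$.

**Lemma 4.2.** *Under Assumption 3.1,*

$$s(\phi)=\sup\big\{\bar f_\xi^{\,2}:\ \|\xi\|^2+\phi^{-1}\|f_\xi'\|_F^2\le1\big\}. \tag{6}$$

**Proof.** In $L^2(\mathbb P)\oplus F$, the number $s(\phi)$ is the squared distance from $(\bar X,0)$ to the subspace $\{(\langle g,X'\rangle_F,\sqrt\phi\,g):g\in F\}$. Its orthogonal complement consists of the pairs $(V,-f'/\sqrt\phi)$, with $V\in L^2(\mathbb P)$ and $f=\mathbb E(VX)$. Hence $s(\phi)$ is the supremum of $\bar f^{\,2}$ under the constraint $\mathbb EV^2+\phi^{-1}\|f'\|_F^2\le1$.

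Projecting $V$ onto the closed span of the $X(t)$, $t\in[0,1]$, preserves $f$ and does not increase the norm. The same is true of $\xi$ and the $x(t)$, $t\in[0,1]$. The two spans are isometric through $X(t)\mapsto x(t)$, which gives (6). $\square$

The same duality without the penalty shows that $s(0)>0$ exactly when some $f_\xi$ is a nonzero constant on $[0,1]$. This is the link with [6] and [11].

The key step is the following inequality. Its proof starts from the classical relation between Toeplitz determinants and prediction errors [9]. For bounded $f$ and $\operatorname{Im}z>0$, let $\hat f(z)=\int_0^\infty f(t)e^{izt}dt$.

**Lemma 4.3.** *Let $x$ be a stationary curve with eigenvalues $\kappa_j$, and let $\varepsilon,\eta>0$. If $f=f_\xi$ satisfies $\|\xi\|^2+\varepsilon^{-1}\int_{-1}^0f^2\le1$, then*

$$\frac1{2\pi}\int_{\mathbb R}\log\Big(1+\frac{2\eta^2}\varepsilon|\hat f(\omega+i\eta)|^2\Big)d\omega\le(1+\eta)\sum_{j\ge1}\log\Big(1+\frac{\kappa_j}\varepsilon\Big). \tag{7}$$

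**Proof.** Let $\Lambda=\sum_j\log(1+\kappa_j/\varepsilon)$. Fix an integer $m\ge2$, and put

$$h=1/m,\qquad x_k=h^{-1/2}\int_{kh}^{(k+1)h}x(t)\,dt,\qquad y_k=\langle x_k,\xi\rangle\qquad(k\in\mathbb Z).$$

The Gram matrix $\Sigma$ of $x_0,\dots,x_{m-1}$ is the compression of the covariance operator to a space of step functions. By the min-max principle, $\det(I+\Sigma/\varepsilon)\le e^\Lambda$.

Let $(\delta_k)$ be the canonical basis of $\ell^2(\mathbb Z)$. Then $I+\Sigma/\varepsilon$ is the Gram matrix of $m$ consecutive terms of the stationary sequence $(\delta_k,\varepsilon^{-1/2}x_k)$. Its determinant is the product of the squared distances from each term to the span of the preceding ones. By stationarity these factors are non-increasing, so the last is at most $e^{\Lambda h}$. Thus there are real numbers $a_0=1,a_1,\dots,a_{m-1}$ such that

$$Q:=\sum_la_l^2+\frac1\varepsilon\Big\|\sum_la_lx_{k-l}\Big\|^2\le e^{\Lambda h},$$

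where $Q$ does not depend on $k$.

Let $P(z)=\sum_la_lz^l$ and $G(z)=\sum_{k\ge0}y_kz^k$. The $k$-th Taylor coefficient of $PG$ is

$$e_k=\Big\langle\sum_la_lx_{k-l},\xi\Big\rangle-\sum_{k<l<m}a_ly_{k-l}.$$

Since $\sum_{-m\le l<0}y_l^2\le\int_{-1}^0f^2$, the Cauchy–Schwarz inequality gives

$$e_k^2\le(Q-1)\Big(\varepsilon\|\xi\|^2+\int_{-1}^0f^2\Big)\le(Q-1)\varepsilon .$$

Let $\mathcal M$ denote the mean over the circle $|z|=e^{-\eta h}$, and put $c_h=\eta(1-e^{-2\eta h})/\varepsilon$. Parseval's identity gives $\mathcal M|P|^2\le Q$ and $c_h\mathcal M|PG|^2\le\eta(Q-1)$. Jensen's formula gives $\mathcal M\log|P|^2\ge0$. Using $\log u\le u-1$, we obtain

$$\mathcal M\log(1+c_h|G|^2)\le\mathcal M\log(|P|^2+c_h|PG|^2)\le(1+\eta)(e^{\Lambda h}-1).$$

Write $z=e^{ih(\omega+i\eta)}$, so that $\mathcal M=\frac h{2\pi}\int_{-\pi/h}^{\pi/h}d\omega$. As $h\to0$, we have $c_h/h\to2\eta^2/\varepsilon$. Also $h^{1/2}G(z)\to\hat f(\omega+i\eta)$ for each $\omega$, by dominated convergence. Dividing by $h$ and applying Fatou's lemma proves (7). $\square$

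Using (7) at all levels $\varepsilon\ge\phi$ together shows how far smallness propagates.

**Lemma 4.4.** *Let $\ell$ be an envelope, $\ell_0=1$ and $0<\eta<1$. Let $x$ be a stationary curve with $\sum_{k>j}\kappa_k\le B\ell_j$ for all $j\ge0$. If $0<\phi<1$ and $f=f_\xi$ satisfies $\|\xi\|^2+\phi^{-1}\int_{-1}^0f^2\le1$, then*

$$\int_0^\infty\Big(\int_0^tf\Big)^2e^{-2(1+\eta)t}dt\le C\exp\Big(-\frac{2H(\phi)}{\pi^2(1+\eta)^2}\Big), \tag{8}$$

*where $C$ depends only on $\ell$, $B$ and $\eta$.*

**Proof.** We may assume $\hat f\not\equiv0$. Put $b_j=-\log\max(\ell_j,\phi)$ and $q=\pi(1+\eta)$. For $m\ge1$, Lemma 4.3 applies with $\varepsilon=e^{-b_m}\ge\phi$. For this choice,

$$\varepsilon+\kappa_j\le(1+B)e^{-b_{j-1}}\quad(j\le m),\qquad\sum_{j>m}\kappa_j/\varepsilon\le B.$$

Hence, for every $\omega_0\in\mathbb R$,

$$\begin{aligned}\int_{-qm}^{qm}\log|\hat f(\omega_0+\omega+i\eta)|^2d\omega&\le2q\Big[m\log\frac1{2\eta^2}+\sum_{j\le m}\log(\varepsilon+\kappa_j)+B\Big]\\&\le2q\Big[C_1m-\sum_{j=1}^mb_{j-1}\Big],\end{aligned}$$

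with $C_1$ depending only on $B$ and $\eta$. We have $f^2\le\|x(0)\|^2=\sum_k\kappa_k\le B$, so $C_1$ can be enlarged to ensure $|\hat f|^2\le e^{C_1}$ on $\operatorname{Im}z\ge\eta$. The function $u(\omega)=C_1-\log|\hat f(\omega_0+\omega+i\eta)|^2$ is then nonnegative, and

$$\int_{-y}^yu\ge2q\sum_{1\le j\le y/q}b_{j-1}\qquad(y>0).$$

Integrate this inequality against $-\mathcal P'(y)\,dy$, where $\mathcal P(y)=1/(\pi(1+y^2))$. Since $b_0=0$, we get

$$\int_{\mathbb R}\mathcal Pu\ge2q\sum_{j\ge1}b_{j-1}\mathcal P(qj)=\frac2{\pi q}\sum_{j\ge1}\frac{b_j}{(j+1)^2+q^{-2}}\ge\frac{2H(\phi)}{\pi^2(1+\eta)^2}-C.$$

The last step uses $(j+1)^2+1\le(1+\eta)j^2$ for large $j$, and $b_j\le\log(1/\ell_j)$ for the finitely many other indices.

Poisson's inequality for bounded analytic functions [8, Ch. II] now gives

$$\log|\hat f(\omega_0+i(1+\eta))|^2\le C_1-\int_{\mathbb R}\mathcal Pu\le C-\frac{2H(\phi)}{\pi^2(1+\eta)^2},$$

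uniformly in $\omega_0$. The transform of $t\mapsto\int_0^tf$ is $i\hat f(z)/z$. Plancherel's identity on the line $\operatorname{Im}z=1+\eta$ yields (8). $\square$

**Proof of Theorem 3.1.** Regard $Z$ as a stationary curve $x$. After translating and shrinking the interval, we may take it to be $[-T,T]$ with $T\le1/2$. It suffices to show that if $\|\xi\|\le1$ and $f_\xi$ vanishes on $[-T,T]$, then $f_\xi\equiv0$.

For $0<u\le T$, consider the stationary curve $\tilde x(t)=\int_{Tt}^{Tt+u}x$. On $[0,1]$ it is the image of $x|_{[0,1]}$ under the integral operator $R$ with kernel $1_{[Tt,Tt+u]}(\cdot)$, whose squared Hilbert–Schmidt norm is $u\le1$. If $(w_k)$ are the orthonormal eigenfunctions for $x$, the covariance operator of $\tilde x$ is $\sum_k\kappa_k\,Rw_k\otimes_FRw_k$. Removing the first $j$ terms leaves a trace of at most $\kappa_{j+1}$. Hence the eigenvalues of $\tilde x$ satisfy $\sum_{k>j}\tilde\kappa_k\le\kappa_{j+1}$.

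Take $\ell_j=\min(1,\kappa_j)$, or $\ell_j=e^{-j}$ if the rank is finite. Then $H(0)=\infty$ and Lemma 4.4 applies to $\tilde x$. The function $\langle\tilde x(t),\xi\rangle$ vanishes on $[-1,0]$, so (8) holds for every $\phi$. Letting $\phi\to0$ shows that this function vanishes on $[0,\infty)$. Dividing by $u$ and letting $u\to0$, we get $f_\xi=0$ on $[0,\infty)$. The same argument applies to $x(-t)$. $\square$

**Proof of Theorem 3.2.** Consider the stationary curve $\tilde x(t)=(x(t),1)$ in $\mathcal H\oplus\mathbb R$. If $(v_k)$ are orthonormal eigenfunctions of $\Gamma$, its covariance operator on $F$ is

$$\mathbf 1\otimes_F\mathbf 1+\sum_k\lambda_k\,v_k\otimes_Fv_k .$$

The functions $\cos(\pi kt)$, $k\ge0$, form an orthogonal basis of $E$. The inclusion $E\to F$ therefore has squared Hilbert–Schmidt norm $\sum_{k\ge0}(1+\pi^2k^2)^{-1}<2$, and so $\sum_k\|v_k\|_F^2<2$. Removing $\mathbf 1\otimes_F\mathbf 1$ and the terms with $k<j$ gives $\sum_{k>j}\tilde\kappa_k\le2\lambda_j$ for $j\ge1$. Thus Lemma 4.4 applies to $\tilde x$.

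Let $\xi$ satisfy the constraint in (6), and let $f=f_\xi$. Put $c_1=(1+\mu(\mathbb R))^{-1/2}$ and $\tilde\xi=c_1(\xi,-\bar f)$. Then $\tilde f(t):=\langle\tilde x(t),\tilde\xi\rangle=c_1(f(t)-\bar f)$. Since $f^2\le\mu(\mathbb R)$ and $\|f-\bar f\|_F\le\|f'\|_F$,

$$\|\tilde\xi\|^2+\phi^{-1}\int_0^1\tilde f^2\le1 .$$

Fix $\eta\in(0,1)$ and set $\tau=H(\phi)/(\pi^2(1+\eta)^3)$. Apply (8) to each of the curves $\tilde x(1+t)$ and $\tilde x(-t)$. The right side of (8) is $Ce^{-2(1+\eta)\tau}$, so the corresponding primitive $\Phi$ satisfies $\int_\tau^{\tau+1}\Phi^2\le C$. As $\Phi$ is uniformly Lipschitz, $|\Phi(\tau)|\le C$. Together with $\int_0^1(f-\bar f)=0$, this gives

$$\Big|\int_{-\tau}^{1+\tau}(f-\bar f)\Big|\le C.$$

Let $T=2\tau+1$. The average of $x$ over an interval of length $T$ has squared norm $v(T)$, so the average of $f$ has modulus at most $v(T)^{1/2}$. Taking the supremum in (6), we obtain

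$$s(\phi)^{1/2}\le v(T)^{1/2}+C/T. \tag{9}$$

As $\phi\to0$ we have $T\to\infty$, whence $s(0)\le\mu(\{0\})$. If $\mu(\{0\})>0$, the choice $\xi=\mu(\{0\})^{-1/2}1_{\{0\}}$ in (6) gives the reverse inequality. With (2), this proves (i).

Inequality (9) also gives $\limsup_{\phi\to0}Ts(\phi)\le\sigma^2$, that is, $\limsup_{\phi\to0}H(\phi)s(\phi)\le\pi^2(1+\eta)^3\sigma^2/2$. Letting $\eta\to0$ proves (ii). $\square$

**Proof of Theorem 3.3.** *Step 1: choice of $K$.* Put $W=\pi j/K$. We need the following property.

(A) For all large $j$, there is a subspace $V_j\subset E$ of dimension less than $j$ whose squared distance to each function $\cos(\omega t+u)$, with $|\omega|\le W$ and $u\in\mathbb R$, is at most $\ell_j$.

For polynomials of degree at most $j-2$, Taylor's formula bounds this squared distance, for large $j$, by

$$2\big(W^{j-1}/(j-2)!\big)^2\le2j^4(\pi e/K)^{2j}.$$

So (A) holds whenever $K>\pi e^{1+c/2}$.

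Now let $K>1$ be prescribed. Choose $\eta\in(0,1)$ such that $L=1+4\eta$ satisfies $L(1/K+e\eta/\pi)<1$. Put $m=\lceil\eta^2j\rceil$ and $y_0=em/\eta$. Let $\chi$ be the convolution of $1_{[-\eta,1+\eta]}$ with $m$ uniform densities on $[-\eta/m,\eta/m]$. It equals $1$ on $[0,1]$ and is supported in an interval of length $L$. Its Fourier transform at $y$ has modulus at most $2|y|^{-1}e^{-m}(y_0/|y|)^m$.

Expand $\chi(t)e^{i\omega t}$ in a Fourier series on that interval, and keep the frequencies $\nu\in(2\pi/L)\mathbb Z$ with $|\nu|\le W+y_0$. For large $j$, their number is at most $L(W+y_0)/\pi+1<j$. A discarded frequency satisfies $|\nu-\omega|\ge y_0\ge1$ and $1+|\nu|\le(2+W)|\nu-\omega|$. For $m\ge2$, the error in $E$ is therefore at most

$$2(2+W)e^{-m}\sum_{|\nu-\omega|\ge y_0}\frac{y_0^2}{|\nu-\omega|^2}=O(j^2e^{-\eta^2j}).$$

Multiplying by $e^{iu}$ and taking real parts proves (A) when $c<c_K:=2\eta^2$.

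*Step 2: the curve.* For a constant $c_0>0$, let

$$p(\omega)=c_0\quad(|\omega|\le1),\qquad p(\omega)=c_0\,\omega^{-4}\,\ell_{\lceil K|\omega|/\pi\rceil}\quad(|\omega|>1).$$

Then $N:=\int(1+\omega^2)p\le6c_0$. Let $\zeta$ have density $(1+\omega^2)p(\omega)/N$, let $U$ be independent of $\zeta$ and uniform on $[0,2\pi]$, and set

$$X(t)=\sqrt{2N}\,(1+\zeta^2)^{-1/2}\cos(\zeta t+U).$$

This curve is centered, satisfies $\|X\|_E^2\le2N$, and has spectral density $p$. In particular (i) holds and $\sigma^2=2\pi c_0$.

By (A), for all $j$ beyond an index that does not depend on $c_0$,

$$\lambda_j\le\mathbb E\operatorname{dist}(X,V_j)^2\le2N\ell_j+2\int_{|\omega|>W}(1+\omega^2)p\le24c_0\ell_j .$$

Also $\lambda_j\le12c_0$ for every $j$. A small $c_0$ therefore gives $\lambda_j\le\ell_j$ for all $j$.

If $\Gamma b=0$, then $b$ is orthogonal in $E$ to $\cos\omega t$ and $\sin\omega t$ for almost every $\omega$, hence for every $\omega$. Differentiating at $\omega=0$ shows that $b$ is orthogonal to all polynomials, so $b=0$. Since $D^*$ is injective, $\Gamma''$ is injective too. This proves (ii).

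*Step 3: a function equal to one on $[0,1]$.* Define

$$w(\omega)=0\quad(|\omega|\le1),\qquad w(\omega)=4\log|\omega|-\log\max(\ell_{\lceil K|\omega|/\pi\rceil},\phi)\quad(|\omega|>1).$$

We use the outer function [8, Ch. II]

$$\Psi(z)=\exp\Big(\frac{iz}\pi\int_1^\infty\frac{w(u)}{u^2-z^2}\,du\Big),\qquad\operatorname{Im}z>0 .$$

It is bounded by $1$, and its boundary values satisfy $|\Psi|^2=e^{-w}$ and $\Psi(-\omega)=\overline{\Psi(\omega)}$. In particular, it belongs to the Hardy space $H^2$.

Since $c<\infty$, we have $w(u)\le Cu$ for $u\ge1$. Hence, for $|\omega|\le1/2$ and uniformly in $\phi$,

$$\Psi(\omega)=e^{i\vartheta(\omega)},\qquad\vartheta(\omega)=\tau\omega+O(|\omega|^3),\qquad\tau=\frac1\pi\int_1^\infty\frac{w(u)}{u^2}du. \tag{10}$$

With $b_j=-\log\max(\ell_j,\phi)\le Cj$, the substitution $y=Ku/\pi$ gives

$$\tau\le C+\frac K{\pi^2}\sum_{j\ge2}\frac{b_j}{j(j-1)}\le\frac K{\pi^2}H(\phi)+C. \tag{11}$$

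For $u\ge0$, let $\Psi_u(z)=e^{iuz}\Psi(z)\in H^2$. Adding the Cauchy formulas at $iy$ and $-iy$, and taking real parts, we get

$$\operatorname{Re}\Psi_u(iy)=\frac1\pi\int_{\mathbb R}\frac{\omega\operatorname{Im}\Psi_u(\omega)}{\omega^2+y^2}\,d\omega .$$

The function $\operatorname{Im}\Psi_u(\omega)/(\pi\omega)$ is integrable, and letting $y\downarrow0$ shows that its integral is $1$. Define the real even function

$$g_0(\omega)=\frac{\operatorname{Im}\big(e^{i\omega}\Psi(\omega)\big)}{\pi\omega}.$$

Averaging the cases $u=1+t$ and $u=1-t$ gives $\int e^{it\omega}g_0(\omega)\,d\omega=1$ for $t\in[0,1]$.

*Step 4: conclusion.* Let $g=g_0$ on the set where $p=c_0e^{-w}$, and $g=0$ elsewhere. Put $\xi=g/p$, so that $f_\xi(t)=\int e^{it\omega}g(\omega)\,d\omega$. On the discarded set, $|\omega|>1$ and $|g_0(\omega)|\le\sqrt\phi/(\pi|\omega|^3)$. Hence $|f_\xi-1|\le\sqrt\phi$ and $|f'_\xi|\le\sqrt\phi$ on $[0,1]$.

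By (10),

$$\pi^2c_0\|\xi\|^2\le\int_{|\omega|\le1/2}\frac{\sin^2(\omega+\vartheta(\omega))}{\omega^2}d\omega+\int_{|\omega|>1/2}\frac{d\omega}{\omega^2}\le\int_{\mathbb R}\frac{\sin^2((1+\tau)\omega)}{\omega^2}d\omega+C.$$

The last integral equals $\pi(1+\tau)$, so $\|\xi\|^2\le(2\tau+C)/\sigma^2$. By (6) and homogeneity,

$$s(\phi)\ge\frac{(1-\sqrt\phi)^2}{\|\xi\|^2+1}.$$

Together with (11), this proves (iii). $\square$

**Proof of Corollary 3.1.** We use the covariance inequality of Dehling and Philipp [5]. If $V_1$ and $V_2$ take values in the unit ball of a separable Hilbert space, then

$$|\mathbb E\langle V_1,V_2\rangle-\langle\mathbb EV_1,\mathbb EV_2\rangle|\le C\,\alpha(\sigma(V_1),\sigma(V_2)),$$

with an absolute constant $C$. Apply it to the variables $X_{\mathbf i}\otimes_EX_{\mathbf i}/M^2$ in the Hilbert–Schmidt space. Since $\sum_tt^{d-1}\alpha_{1,\infty}(t)<\infty$, summing over pairs of sites gives

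$$\mathbb E\|\Gamma_n-\Gamma\|_\infty^2\le\mathbb E\|\Gamma_n-\Gamma\|_{\mathcal{HS}}^2\le Cn^{-d}. \tag{12}$$

Take $b=\mathbf 1$ in (4), first with $A=\Gamma$ and then with $A=\Gamma_n$. Both minimizers satisfy $\|\mathbf 1-D^*g\|_E^2\le1+M^2/\phi_n$. Inserting each into the other problem yields

$$|\langle S_{n,\beta}\mathbf 1,\mathbf 1\rangle_E-s(\phi_n)|\le(1+M^2/\phi_n)\|\Gamma_n-\Gamma\|_\infty .$$

With (5) and (12), this proves the first claim. The others follow from (3) and Theorems 3.2 and 3.3. $\square$

**Proof of Corollary 3.2.** Put $b=\beta+D^*\gamma$. Then $Y^*_{\mathbf j}=\langle b,X_{\mathbf j}\rangle_E$, $\bar b=\bar\beta$ and $\Delta':=\mathbb E(YX')=D\Gamma b$. Let

$$g_\phi=(\Gamma''+\phi I)^{-1}\Delta',\qquad\rho(\phi)=\mathbb E\langle b-D^*g_\phi,X\rangle_E^2 .$$

Lemma 4.1 gives $\|g_\phi\|_F^2\le C/\phi$ and

$$\langle S_\beta(\phi^2)b,b\rangle_E-\phi^2\|g_\phi\|_F^2\le\rho(\phi)\le\langle S_\beta(\phi)b,b\rangle_E .$$

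By (5), for $0<\phi\le1$,

$$\bar\beta^{\,2}s(\phi^2)-C\sqrt\phi\le\rho(\phi)\le\bar\beta^{\,2}s(\phi)+C\sqrt\phi. \tag{13}$$

The variables $Y_{\mathbf i}X'_{\mathbf i}$ are bounded, so the argument for (12) gives $\mathbb E\|\Delta_n'-\Delta'\|_F^2\le Cn^{-d}$. The identity

$$\tilde\gamma_n-g_{\phi_n}=(D\Gamma_nD^*+\phi_nI)^{-1}\big[\Delta'_n-\Delta'-D(\Gamma_n-\Gamma)D^*g_{\phi_n}\big]$$

then shows that $\mathbb E\|\tilde\gamma_n-g_{\phi_n}\|_F^2\le Cn^{3a-d}$. Since $\|X'_{\mathbf j}\|_F\le M$, Minkowski's inequality gives

$$|R_n(\mathbf j)^{1/2}-\rho(\phi_n)^{1/2}|\le Cn^{(3a-d)/2},$$

whatever the dependence between $X_{\mathbf j}$ and the sample. Combining this with (13), and writing $\delta=\min(a,d-3a)/2>0$, we obtain for every $\mathbf j$

$$\bar\beta^{\,2}s(\phi_n^2)-Cn^{-\delta}\le R_n(\mathbf j)\le\bar\beta^{\,2}s(\phi_n)+Cn^{-\delta}.$$

This proves the convergence. The rates follow from (3) and Theorems 3.2 and 3.3. $\square$
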